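# The Dual Cox Algorithm Labels The Earliest Failures As Responders

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dual Cox model of Chen, Hu and Zhou fits separate Cox models to responders and non-responders in a trial that records response only in the experimental arm. Its fitting algorithm, SPIRLS-EM, imputes the response of each control patient. In both trials to which it was applied, it reported a large benefit for responders and a large harm for non-responders. We ask what it reports for a placebo.

We determine the global large-sample behaviour of the algorithm when treatment is the only covariate and the censored fraction is small. Suppose that treated responders fare better than the whole control arm and treated non-responders fare worse, in a log-rank sense. Then every iteration reports benefit for responders and harm for non-responders, whatever the true effects are. The imputed labels approach a single cut in time, and the controls called responders are those who fail *first*. The limiting cut and hazard ratios solve three explicit equations.

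For a placebo whose responders have a better prognosis, both subgroup Wald tests reject with probability tending to one. The two fitted hazard ratios eventually differ by a factor of more than four, and the classification is worse than chance. When the Dual Cox model is exactly true, both fitted effects can have the wrong sign. We also prove an exact finite-sample form of the ordering, valid under any amount of end-of-study censoring.

## 1 Introduction

### 1.1 Medical Research Background

Tumour response reflects prognosis as well as drug activity. Responders may be patients who would have done well without treatment, so their longer survival is not evidence of efficacy [2]. The informative comparison is between treated responders and the control patients who would have responded. That second group is not observed, and a method that reconstructs it should at least find no effect when the treatment does nothing.

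### 1.2 Statistical Analysis Technique

Chen, Hu and Zhou [1] reconstruct this group with a semi-supervised mixture of two Cox models. In the PRIME trial they obtain hazard ratios of 0.10 for responders and 3.52 for non-responders. In the PACCE trial they obtain 0.21 and 5.26. Neither trial has a significant overall effect in their analysis. They also observe that every uncensored control is classified with posterior probability one.

We show that the algorithm can produce this pattern by itself. Its E-step multiplies each uncensored control's previous odds by a new factor. When the responders' hazard ratio is below one and the non-responders' is above one, this factor decreases with the failure time. Early failures therefore move into the responder class, which keeps the two hazard ratios on the same sides of one. We prove that this feedback persists for all iterations, that it empties neither class, and that it ends in a time cut.

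### 1.3 Paper Structure And Section Arrangement

Section 2 reviews earlier work and states the algorithm. Section 3 contains the theorems and proofs. Section 4 gives examples, Section 5 returns to the two trials, and Section 6 concludes.

## 2 The Dual Cox Model And Its Iteration

### 2.1 Literature Review

#### 2.1.1 Mixtures Of Cox Models

Eng and Hanlon [3] and You et al. [4] fit mixtures of Cox models by the EM algorithm [5], with one Breslow estimator per class. Detais and Dupuy [6] use an update of the same form for partly missing strata that share a regression coefficient. The asymptotic statements in [1, 4, 6] concern likelihood maximizers and do not follow the iterates. Moreover, Conditions D and E of [1] require nonsingular information within each arm. This fails for the treatment indicator, which is the covariate studied here.

#### 2.1.2 Likelihoods With Incomplete Labels

Point masses combined with missing labels are a known source of inconsistency. Lo [7] showed this for missing failure indicators, and van der Laan and McKeague [8] repaired it with a sieve. Hard classification is also known to bias mixture estimates [9]. These results do not give the direction or size of the error in a fitted subgroup treatment effect.

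#### 2.1.3 Dynamics Of The EM Algorithm

Studying a population iteration and transferring the result to samples is the strategy of [10, 11]. The ascent inequality in Lemma 3 is in the spirit of the mirror-descent view of EM [12]. Here the population iteration has memory, and it moves towards the boundary of the space of weights. The transfer to samples, uniformly over all iterations, uses a barrier argument in place of a contraction.

### 2.2 The Model And The SPIRLS-EM Algorithm

**Assumptions and notations.** Patient $i$ has observed time $t_i$, failure indicator $\delta_i$ and arm $x_i\in\{0,1\}$. Failure times are distinct. The controls, with $x_i=0$, form the set $R_u$. Class $k=1$ contains the responders and class $k=2$ the non-responders. The working model gives class $k$ probability $\pi_k$ and hazard $h_{0k}(t)\theta_k^{x}$.

Each patient has weights $u_{i1}+u_{i2}=1$. In the treated arm these are the observed class indicators. Put
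$$
\hat y_k(t)=\frac1n\sum_i(1-x_i)u_{ik}1\{t_i\ge t\},\qquad
\hat z_k(t)=\frac1n\sum_i x_iu_{ik}1\{t_i\ge t\},
$$
and let $\hat\nu_k$ place mass $\delta_iu_{ik}/n$ at $t_i$.

**M-step.** Set $\hat\pi_k=\hat y_k(0)+\hat z_k(0)$. Let $\hat\theta_k$ be the root of the weighted Cox score
$$
\hat U_k(\theta)=\frac1n\sum_i\delta_ix_iu_{ik}-\int\frac{\theta\hat z_k}{\hat y_k+\theta\hat z_k}\,d\hat\nu_k .
$$
Set $\hat V_k=\hat y_k+\hat\theta_k\hat z_k$ and $\hat\Lambda_k(t)=\int_{[0,t]}d\hat\nu_k/\hat V_k$. The information per patient is $\hat I_k=-\hat\theta_k\hat U_k'(\hat\theta_k)$, and the model-based Wald statistic is $(n\hat I_k)^{1/2}\log\hat\theta_k$.

**E-step.** The new weights of control $i$ are proportional to
$$
\hat\pi_k\left\{\frac{u_{ik}}{n\hat V_k(t_i)}\right\}^{\delta_i}e^{-\hat\Lambda_k(t_i)} .
$$
The term in braces is the Breslow jump at $t_i$, and it contains the patient's own previous weight. Define
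$$
\hat g_k=\hat\pi_ke^{-\hat\Lambda_k}/\hat V_k,\qquad \hat\psi=\log(\hat g_1/\hat g_2).
$$
Write $\hat\psi_m$ for this function at iteration $m$, and let $\sigma(s)=1/(1+e^{-s})$. Every uncensored control then satisfies
$$
u_{i1}^{(m)}=\sigma\{\xi_i+\hat\Psi_m(t_i)\},\qquad \hat\Psi_m=\sum_{j<m}\hat\psi_j, \tag{1}
$$
where $\xi_i$ is the initial log-odds.

**Initial values.** We cover both starts recommended in [1]. Method 2 draws the $u_{i1}^{(0)}$ independently and uniformly, so that $\xi_i$ is standard logistic. Method 3 sets them all equal to the response rate of the treated arm. In both, the first E-step uses that response rate as $\hat\pi_1$. Method 1 of [1] starts from 0/1 weights, and the E-step never changes these for uncensored patients.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

The algorithm depends only on the order of the times. We therefore rescale time so that the failure time of a control is uniform on $[0,1]$. Let $F_1,F_2$ be the failure-time distributions of treated responders and treated non-responders, and write $\bar F_k=1-F_k$.

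**A.** Controls, treated responders and treated non-responders have positive population fractions $b,a_1,a_2$, summing to one. Each $F_k$ is continuous and strictly increasing from $[0,1]$ onto $[0,1]$.

**B.** $\displaystyle\int_0^1-\log\bar F_1(t)\,dt<1$.

**C.** $\displaystyle 1+\int\log\frac{b(1-t)+a_2\bar F_2(t)}{b+a_2}\,dF_2(t)>0$.

Condition B says that controls fail more often than the treated responders' hazard predicts, as in a one-sample log-rank test. Condition C says that the log-rank comparison of treated non-responders with the whole control arm shows excess risk. Neither assumes the Dual Cox model, and both allow crossing survival curves. Since $\int\log\bar F_k\,dF_k=-1$, both follow from the stronger ordering

**O.** $\bar F_2(t)\le 1-t\le\bar F_1(t)$ for all $t$, and neither inequality is an identity.

For a data set $\mathcal D$, consider the empirical law of (group, $t_i,\delta_i,\xi_i$), with $\xi_i=0$ for treated patients. Let $d(\mathcal D)$ be its Prokhorov distance from the corresponding *uncensored* population law. In that law a control's $\xi$ is independent of time. It is standard logistic for Method 2 and equals $\log(a_1/a_2)$ for Method 3.

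For independent, identically distributed patients, $\limsup_n d(\mathcal D)$ is almost surely at most the censoring probability. No assumption on the censoring mechanism is needed.

### 3.2 The Population Iteration

Let $\mathcal U$ be the set of measurable profiles $u:[0,1]\to[0,1]$. For $u\in\mathcal U$, put $u_1=u$, $u_2=1-u$, $\bar u=\int u$, and
$$
y_k(t)=b\int_t^1u_k,\qquad z_k=a_k\bar F_k,\qquad p_k=y_k(0),\qquad d\nu_k=bu_k\,dt+a_k\,dF_k .
$$
The distance between two profiles is the supremum distance between their functions $y_1$. With this distance $\mathcal U$ is compact. Call $u$ *proper* if $0<\bar u<1$. Define
$$
G_k(\theta;u)=a_k\log\theta-\int\log\frac{y_k+\theta z_k}{y_k+z_k}\,d\nu_k,\qquad G(u)=\sum_k\sup_\theta G_k(\theta;u).
$$
Thus $G$ is the sum of the two log partial likelihood ratios for treatment, per patient.

If $p_k=0$, then $G_k\equiv0$. If $p_k>0$, the score
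$$
U_k(\theta;u)=\theta\,\partial_\theta G_k=a_k-\int\frac{\theta z_k}{y_k+\theta z_k}\,d\nu_k
$$
decreases strictly from a positive limit to $-p_k$. Its root $\theta_k(u)$ is the unique maximizer of $G_k$. Define $V_k,\Lambda_k,I_k,g_k$ and $\psi_u$ as in Section 2.2, with $\pi_k=p_k+a_k$. Let $\phi(s)=s\log s-s$.

**Lemma 1 (Identities and signs).** *Assume A. Omitting the index $k$, we have*
$$
G(\theta;u)=a\log\theta+\phi(p+a)-\phi(p+\theta a)+(\theta-1)a\int\log(y+\theta z)\,dF, \tag{2}
$$
$$
U(\theta;u)=a-\theta a\log(p+\theta a)+\theta a\int\Big\{\log(y+\theta z)-\frac{(1-\theta)z}{y+\theta z}\Big\}dF, \tag{3}
$$
*and, at $\theta=\theta_k(u)$,*
$$
\log g(t)=\log\frac{p+a}{p+\theta a}+(\theta-1)a\int_0^t\frac{dF}{V}. \tag{4}
$$
*The integrand in (3) increases with $y$. Under B and C, every nonincreasing $u$ satisfies $\theta_1(u)<1$ if $p_1>0$, and $\theta_2(u)>1$ if $p_2>0$.*

*Proof.* For $V=y+\theta z$ we have $d\nu=-dV+(1-\theta)a\,dF$ and $\int\log V\,(-dV)=\phi(V(0))$. These give (2) and (4). Differentiating (2) gives (3). The derivative of its integrand in $y$ is $(y+z)/V^2>0$.

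If $u$ is nonincreasing, then $y_1(t)\le p_1(1-t)$ and $y_2(t)\ge p_2(1-t)$. Put $\lambda_k=p_k/(p_k+a_k)$ and
$$
\chi_k(\lambda)=1+\int\log\{\lambda(1-t)+(1-\lambda)\bar F_k\}\,dF_k .
$$
By (3), $U_1(1)\le a_1\chi_1(\lambda_1)$ and $U_2(1)\ge a_2\chi_2(\lambda_2)$. Each $\chi_k$ is concave and vanishes at zero.

The inequality $\log s\le s-1$, Fubini's theorem and B give, for $\lambda>0$,
$$
\chi_1(\lambda)\le\lambda\Big\{\int\frac{1-t}{\bar F_1}\,dF_1-1\Big\}=\lambda\Big\{\int_0^1-\log\bar F_1\,dt-1\Big\}<0 .
$$
Condition C states that $\chi_2(b/(b+a_2))>0$. By concavity, $\chi_2>0$ on $(0,b/(b+a_2)]$, which contains $\lambda_2$. ∎

By (4), a proper $u$ with $\theta_1<1<\theta_2$ satisfies, for $s<t<1$,
$$
\psi_u(s)-\psi_u(t)\ge(1-\theta_1)a_1\{F_1(t)-F_1(s)\}+(1-\theta_2^{-1})a_2\{F_2(t)-F_2(s)\}. \tag{5}
$$
Here we used $V_1\le1$ and $V_2\le\theta_2$. Inequality (5) does not require $u$ to be monotone.

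**Lemma 2 (Approximation).** *Assume A. The function $G$ is continuous on $\mathcal U$. On proper profiles, $\theta_k$ and $I_k>0$ are continuous, and so is $\psi_u$, uniformly on compact subsets of $[0,1)$.*

*Given $p_0,\zeta>0$ and $\tau<1$, there is $\eta>0$ with the following property. If $d(\mathcal D)\le\eta$ and the control weights satisfy $\min_k\hat y_k(0)\ge p_0$, then the M-step is well defined. Moreover, for some proper $u$,*
$$
\sup_t|\hat y_1-y_1|,\quad|\hat\theta_k-\theta_k(u)|,\quad|\hat I_k-I_k(u)|,\quad\sup_{t\le\tau}|\hat\psi-\psi_u|\ \le\ \zeta .
$$

*Proof.* Take any sequence with $d(\mathcal D_n)\to0$ and any such weights. The weighted empirical measures of the control times are dominated by measures converging to $b\,dt$. Along a subsequence they therefore converge weakly to $bu\,dt$ for a proper $u$. The limits have no atoms, so $\hat y_k$ and $\hat z_k$ converge uniformly. The censored fraction vanishes, so $\hat\nu_k\to\nu_k$ weakly.

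The integrands defining $\hat U_k(\theta)$ are bounded. They converge uniformly on each $[0,\tau']$ with $\tau'<1$, because $z_k(\tau')>0$. Also $\nu_k[\tau',1]\to0$ as $\tau'\to1$. Hence $\hat U_k\to U_k$ pointwise, and monotonicity gives $\hat\theta_k\to\theta_k(u)$.

The same reasoning applies to $\hat I_k$, and to $\hat\Lambda_k$ on $[0,\tau]$. Convergence of $\hat\Lambda_k$ is uniform there, since it is monotone with a continuous limit. So no sequence can violate the stated approximation.

Applied to a convergent sequence of profiles, this argument proves the continuity claims wherever $p_k>0$. Finally, bound $y+\theta z$ below by $y$ on the control part of $\nu$ and by $\theta z$ on the treated part. This gives
$$
0\le\sup_\theta G_k\le\phi(p_k+a_k)-\phi(p_k)-\phi(a_k),
$$
which tends to zero with $p_k$. ∎

Let $\Gamma(s)=E\,\sigma(\xi+s)$. The population iteration is
$$
u^m=\Gamma\circ\Psi_m,\qquad \Psi_0=0,\qquad \Psi_{m+1}=\Psi_m+\psi_{u^m}.
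$$
At the first step we add the constant $\log\{a_1(a_2+p_2)/[a_2(a_1+p_1)]\}$, which accounts for the initial $\hat\pi_k$.

Under A–C, Lemma 1 and (5) show inductively that every $u^m$ is proper and nonincreasing. For each fixed $m$, (1) and Lemma 2 show inductively that, as $d(\mathcal D)\to0$,
$$
\hat\Psi_m\to\Psi_m\text{ locally uniformly on }[0,1),\qquad \hat\theta_k^{(m)}\to\theta_k(u^m),\qquad \hat I_k^{(m)}\to I_k(u^m). \tag{6}
$$

**Lemma 3 (Ascent).** *Under A–C, $G(u^{m+1})\ge G(u^m)$ for $m\ge1$.*

*Proof.* Write $u=u^m$, use primes for $u^{m+1}$, and hold $\theta_k=\theta_k(u)$ fixed. We have $u_1'/u_1\le\max(1,e^{\psi_u(0)})$ and $u_2\ge u_2(0)>0$. Thus $q=d\nu_k'/d\nu_k$ is bounded, and the integrals below are finite.

Omit the index $k$ and write $G=a\log\theta+\phi(p+a)-\int\log V\,d\nu$. Convexity of $\phi$ gives
$$
G'-G\ge(p'-p)\log(p+a)-\int\log V\,d(\nu'-\nu)-\int\log(V'/V)\,d\nu'.
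$$
Since $\log(V'/V)\le\log q+V'/(qV)-1$, the last integral is at most
$$
\int q\log q\,d\nu-(p'-p)+\int\frac{y'-y}{V}\,d\nu
\ \le\ b\int u_k'\log\frac{u_k'}{u_k}\,dt-(p'-p)+b\int(u_k'-u_k)\Lambda\,dt .
$$
This step uses the log-sum inequality and Fubini's theorem. Now sum over $k$. The terms $p_k'-p_k$ cancel, so
$$
G(u')-G(u)\ge b\int\{(u'-u)\psi_u-\mathrm{kl}(u',u)\}\,dt,
$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Put $w=\sigma(\xi+\Psi_m)$ and $w'=\sigma(\xi+\Psi_m+\psi_u)$. By joint convexity,
$$
\mathrm{kl}(u',u)\le E\{\mathrm{kl}(w',w)+\mathrm{kl}(w,w')\}=E(w'-w)\psi_u=(u'-u)\psi_u. \qquad\blacksquare
$$

The algorithm therefore increases the apparent evidence for subgroup treatment effects. The next lemma prevents it from emptying a class while doing so.

**Lemma 4 (Boundary).** *Assume A–C, and let $v^j$ be proper nonincreasing profiles.*

1. *If $\bar v^j\to0$ and $y_1(t)/p_1\to0$ for every $t>0$, then $G(v^j)>G(0)$ for large $j$.*
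2. *If $\bar v^j\to1$ and $y_2(t)/p_2\to1$ for every $t<1$, then $G(v^j)>G(1)$ for large $j$.*

*Proof.* Let $p,y,a,z,F$ refer to the vanishing class $k$. For fixed $\theta$, subtract from (2) its value at $y=0$, which is zero. This gives
$$
G_k(\theta;v^j)=-p\log\theta+o(p)+(\theta-1)a\int\log\Big(1+\frac{y}{\theta z}\Big)dF. \tag{7}
$$

In case 1, $y/(pz)\le(1-t)/(a_1\bar F_1)$, which is $F_1$-integrable by B. Dominated convergence makes the integral in (7) $o(p)$. Evaluate class 2 at $\theta_2(0)$. Since $y\le p(1-t)$, formula (2) shows that its contribution differs from $G(0)$ by at most $Cp$, where $C$ does not depend on $\theta$. Choosing $\theta<e^{-C-1}$ proves the claim.

In case 2, take $\theta=2$. Fatou's lemma and $\int dF_2/\bar F_2=\infty$ give $G_2(2;v^j)/p\to\infty$. Evaluate class 1 at $\theta_1(1)<1$. Decreasing $y_1$ increases the last term of (2), and the other terms change by $O(p)$. So class 1 contributes at least $G(1)-O(p)$, which proves the claim. ∎

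Write $\mathbf 1_c$ for the indicator of $[0,c]$. For $0<c<1$, put
$$
\theta_k(c)=\theta_k(\mathbf 1_c),\qquad H(c)=\psi_{\mathbf 1_c}(c).
$$
Both are continuous in $c$, by Lemma 2.

**Lemma 5 (Steepness without degeneracy).** *Assume A–C.*

1. *There is $\gamma_0>0$ such that, for $m\ge1$ and $s<t<1$,*
$$\Psi_m(s)-\Psi_m(t)\ge(m-1)\gamma_0\min_k\{F_k(t)-F_k(s)\}.$$
2. *There is $\rho>0$ such that $2\rho\le\bar u^m\le1-2\rho$ for all $m$.*
3. *There are $c_-\in(0,\rho)$ and $c_+\in(1-\rho,1)$ with $H(c_-)>0>H(c_+)$.*

*Proof.* When $\theta_1<1<\theta_2$, the definition of $G$ gives
$$
G(u)\le p_1|\log\theta_1|+a_2\log\theta_2\le\max_k|\log\theta_k|.
$$
By Lemmas 1 and 3, $G(u^m)\ge G(u^1)>0$ for $m\ge1$. Summing (5) proves part 1.

For part 2, note that $\Gamma$ is the distribution function of a logistic variable minus an independent $\xi$. This difference has a log-concave density, so $\Gamma$ and $1-\Gamma$ are log-concave [13].

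Suppose that $\bar u^m\to0$ along a subsequence, and fix $t>0$. Then $\Psi_m(t/2)\to-\infty$, and $\Delta_m=\Psi_m(t/2)-\Psi_m(t)\to\infty$ by part 1. For large $m$, log-concavity gives
$$
\frac{y_1(t)}{p_1}\le\frac2t\,\frac{\Gamma(\Psi_m(t))}{\Gamma(\Psi_m(t/2))}\le\frac2t\,\frac{\Gamma(-\Delta_m)}{\Gamma(0)}\to0 .
$$
By Lemma 4, $G(u^m)>G(0)$ eventually along the subsequence. But $G(u^m)$ is nondecreasing and tends to $G(0)$ along it, which is a contradiction. The case $\bar u^m\to1$ is the same, using $1-\Gamma$, the points $t$ and $(1+t)/2$, and part 2 of Lemma 4.

For part 3, the profile $\mathbf 1_c$ has $y_1=b(c-t)_+$ and $y_2=b\min(1-c,1-t)$. Differentiate (2) in $c$ and compare with (4). At $\theta_k=\theta_k(c)$ this gives
$$
\partial_cG_1=b\log g_1(c),\qquad \partial_cG_2=-b\log g_2(c).
$$
The maximizers are unique and continuous, so the envelope theorem gives $\frac{d}{dc}G(\mathbf 1_c)=bH(c)$. By Lemma 4, $G(\mathbf 1_c)>G(0)$ near $c=0$ and $G(\mathbf 1_c)>G(1)$ near $c=1$. The mean value theorem supplies $c_-$ and $c_+$. ∎

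### 3.3 Direction And Limit Of The Fit

**Theorem 1 (Global behaviour).** *Assume A–C, and start from Method 2 or Method 3. There is $\kappa>0$ such that, for every $\varepsilon>0$, there are $\eta>0$ and $m_0$ for which every data set with $d(\mathcal D)\le\eta$ has the following properties.*

*(a) At every iteration $m\ge0$,*
$$
\hat\theta_1^{(m)}\le1-\kappa,\qquad \hat\theta_2^{(m)}\ge1+\kappa,\qquad \hat I_k^{(m)}\ge\kappa .
$$

*(b) For every $m\ge m_0$ there is $c_m\in[c_-,c_+]$ with*
$$
\frac1n\sum_{i\in R_u}\big|u_{i1}^{(m)}-1\{t_i\le c_m\}\big|\le\varepsilon,\qquad |\hat\theta_k^{(m)}-\theta_k(c_m)|\le\varepsilon .
$$

*(c) Every limit point of $(c_m)$ is within $\varepsilon$ of a root of $H$ in $[c_-,c_+]$.*

The limiting fit is therefore described by three equations in $(c,\theta_1,\theta_2)$:
$$
U_1(\theta_1;\mathbf 1_c)=0,\qquad U_2(\theta_2;\mathbf 1_c)=0,\qquad g_1(c)=g_2(c). \tag{8}
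$$
Part (a) holds for all iterations at once, so it covers every stopping rule. With probability tending to one it also covers the best of any fixed number of random starts.

*Proof.* **Step 1: constants.** Let $K$ be the compact set of nonincreasing profiles with $\min(\bar u,1-\bar u)\ge\min(c_-,1-c_+)$. It contains every $u^m$ and every $\mathbf 1_c$ with $c\in[c_-,c_+]$. By Lemmas 1 and 2, there are $\kappa>0$ and a compact neighbourhood $K'$ of $K$, consisting of proper profiles, on which
$$
\theta_1\le1-2\kappa,\qquad\theta_2\ge1+2\kappa,\qquad I_k\ge2\kappa .
$$
Put $\tau_0=(1+c_+)/2$. Choose $M_0$ with $|\psi_u|\le M_0-1$ on $[0,\tau_0]$ for all $u\in K'$.

Let $E$ consist of $c_-$, $c_+$, and the points of $[c_-,c_+]$ at distance at least $\varepsilon$ from every root of $H$ in that interval. The set $E$ is compact and $H$ has no zero on it. By uniform continuity there are $h_0\in(0,1)$ and $0<\gamma<\min(c_-,1-c_+)/4$ such that
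$$
\operatorname{sign}(H(c^*))\,\psi_{\mathbf 1_c}(t)\ge2h_0\quad\text{if }c^*\in E,\ |c-c^*|\le2\gamma,\ |t-c^*|\le2\gamma .
$$

Next choose $0<r\le\min(\gamma/4,\varepsilon/7)$ so small that the following holds. Every $u$ within $9r$ of some $\mathbf 1_c$, with $c\in[c_-,c_+]$, lies in $K'$ and satisfies
$$
|\theta_k(u)-\theta_k(c)|\le\varepsilon/2,\qquad \sup_{[0,\tau_0]}|\psi_u-\psi_{\mathbf 1_c}|\le h_0/2 .
$$
Finally choose $M\ge M_0$ with $\sigma(-M)+P(|\xi|\ge M)\le r$. Let $(S_m)$ be the statement that
$$
\hat\Psi_m(c_-)>0>\hat\Psi_m(c_+),\qquad \hat\Psi_m(s)-\hat\Psi_m(t)\ge2M\quad(0\le s\le t-r,\ t\le1-r).
$$

**Step 2: consequences of $(S_m)$.** Set $c_m=\inf\{t\ge c_-:\hat\Psi_m(t)\le0\}$, which lies in $[c_-,c_+]$. The function $\hat\Psi_m$ is positive somewhere in $[c_m-r,c_m]$ and nonpositive somewhere in $[c_m,c_m+r]$. Hence
$$
\hat\Psi_m\ge2M\text{ on }[0,c_m-2r],\qquad \hat\Psi_m\le-2M\text{ on }[c_m+2r,1-r]. \tag{9}
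$$
The remaining times have total length at most $5r$. By (1), the average in (b) is at most $7r$ when $\eta$ is small. In particular, both class masses are bounded away from zero.

Apply Lemma 2 with $\tau=1-r$ and
$$
\zeta=\min\Big\{r,\ \kappa,\ \varepsilon/2,\ h_0/2,\ \kappa a_1\min_{t-s\ge r}[F_1(t)-F_1(s)]\Big\}.
$$
For small $\eta$, the resulting profile $u$ is within $9r$ of $\mathbf 1_{c_m}$. The required $\eta$ does not depend on $m$. Thus (a) and (b) hold at iteration $m$. Using (5) for $u$, we also obtain:

- (i) $\hat\psi_m(s)\ge\hat\psi_m(t)$ whenever $0\le s\le t-r$ and $t\le1-r$;
- (ii) $|\hat\psi_m|\le M_0$ on $[0,\tau_0]$;
- (iii) $\operatorname{sign}(H(c^*))\,\hat\psi_m(t)\ge h_0$ whenever $c^*\in E$, $|c_m-c^*|\le2\gamma$ and $|t-c^*|\le2\gamma$.

**Step 3: one-way barriers.** Assume $(S_m)$. Let $c^*\in E$ have $H(c^*)>0$, and let $|t-c^*|\le\gamma$. We claim that
$$
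\hat\Psi_m(t)>0\ \Longrightarrow\ \hat\Psi_{m+1}(t)>0. \tag{10}
$$
By (9), the premise implies $c_m>t-2r$. If $c_m\ge t+2r$, then $\hat\Psi_m(t)\ge2M$, and (ii) gives the conclusion. Otherwise $|c_m-c^*|\le2\gamma$, and (iii) gives it.

In the same way, negative values are preserved when $H(c^*)<0$. Taking $t=c^*=c_\pm$ and using (i), we find that $(S_m)$ implies $(S_{m+1})$.

**Step 4: entry.** Monotonicity and part 2 of Lemma 5 give
$$
\Gamma(\Psi_m(\rho))\ge\rho,\qquad\Gamma(\Psi_m(1-\rho))\le1-\rho .
$$
By part 1 of that lemma, $\Psi_m(c_-)\to\infty$ and $\Psi_m(c_+)\to-\infty$. For some $m_0$, therefore, $\Psi_{m_0}$ satisfies all the inequalities of $(S_{m_0})$ with margin one.

By (6), reducing $\eta$ gives $(S_{m_0})$ for the data, and gives (a) for $m\le m_0$. Steps 2 and 3 now prove (a) and (b).

**Step 5: limit points.** Let $c^*\in E$ have $H(c^*)>0$. If $\hat\Psi_m(c^*-\gamma)\le0$ for all $m\ge m_0$, then (9) gives $c_m<c^*-\gamma/2$ throughout.

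Otherwise, by (10), this value is positive from some iteration onwards, and then $c_m>c^*-2\gamma$. As long as $\hat\Psi_m(c^*+\gamma)\le0$, we also have $c_m<c^*+2\gamma$. By (iii), $\hat\Psi_m(c^*+\gamma)$ then rises by at least $h_0$ at each iteration. It becomes positive and, by (10), stays positive. From then on $c_m>c^*+\gamma/2$.

In neither case is $c^*$ a limit point. The case $H(c^*)<0$ is symmetric, which proves (c). ∎

### 3.4 Size Of The Reported Interaction

**Theorem 2 (A universal gap).** *Assume A and O. For $0<c<1$, put $L=-\log(1-c)$. Then*
$$
\theta_1(c)\le1-\frac{L}{e^L-1},\qquad \theta_2(c)\ge1+L,\qquad \frac{\theta_2(c)}{\theta_1(c)}>4 .
$$

*Proof.* Substitute $v=F_k(t)$ in (3). Condition O gives $y_1\le b(c-v)_+$ and $y_2\ge b\min(1-c,1-v)$. The integrand increases with $y$, so replacing $F_k$ by the uniform distribution can only increase $\theta_1(c)$ and decrease $\theta_2(c)$. It therefore suffices to treat uniform $F_k$.

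Put $s=c/(1-c)$, $q_k=\theta_ka_k/(b+\theta_ka_k)$ and $J(s)=s/\log(1+s)$. Direct integration turns the two score equations into
$$
\frac{a_1}{a_1+b}=q_1+\frac{1-q_1}{J(s/q_1)},\qquad \frac b{\theta_2}\log(1+q_2s)=q_2(a_2+b)-a_2 .
$$
These rearrange to
$$
(1-\theta_1)J(s/q_1)=1+\theta_1(q_1^{-1}-1),\qquad \theta_2=1+\frac{\log(1+q_2s)}{q_2}. \tag{11}
$$
Concavity of the logarithm gives $\theta_2\ge1+\log(1+s)=1+L$.

The function $J(s)=\int_0^1(1+s)^v\,dv$ is concave. By Jensen's inequality, $J(s)^2\ge1+s$. Hence
$$
\frac{sJ'(s)}{J(s)}=1-\frac{J(s)}{1+s}\le1-\frac1{J(s)} .
$$
Suppose that $\theta_1>1-1/J(s)$. The tangent bound for $J$ at $s$ then gives
$$
(1-\theta_1)J(s/q_1)<\frac{J(s/q_1)}{J(s)}\le1+\frac{sJ'(s)}{J(s)}(q_1^{-1}-1)\le1+\theta_1(q_1^{-1}-1),
$$
contradicting (11). So $\theta_1\le1-1/J(s)=1-L/(e^L-1)$.

The ratio of the two bounds exceeds four exactly when $(L-3)(e^L-1)+4L>0$. The power series of this expression has nonnegative coefficients from the cubic term onwards. It is therefore at least
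$$
L\,(1-L/2+L^3/24)\ge L/3 . \qquad\blacksquare
$$

**Corollary 1 (Placebo).** *Let patients be independent and identically distributed, with the arm independent of the pair (class, failure time). Thus both true hazard ratios equal one. Assume A and that $F_1<F_2$ on $(0,1)$. There are $\eta>0$ and $m_0$ such that, if the censoring probability is below $\eta$, the following hold with probability tending to one.*

1. *At every iteration, both model-based Wald tests reject at any fixed level, in opposite directions.*
2. *For all $m\ge m_0$, $\hat\theta_2^{(m)}>4\hat\theta_1^{(m)}$.*
3. *For all $m\ge m_0$, the true response rate among controls classified as responders is below the population response rate $\pi_1$.*

*Proof.* Since $\pi_1F_1+\pi_2F_2=t$, we have $F_1(t)<t<F_2(t)$ on $(0,1)$, so O holds. Theorem 1(a) bounds both Wald statistics away from zero by a multiple of $\sqrt n$. The second claim follows from Theorem 1(b), Theorem 2 and compactness of $[c_-,c_+]$.

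Classification by the larger weight differs from the cut at $c_m$ for at most $2\varepsilon n$ controls. Censoring alters a fraction of the times that is eventually below $\eta$. Among controls with failure time at most $c$, the true response rate converges to $\pi_1F_1(c)/c$, uniformly on $[c_-,c_+]$. The maximum of this function there is below $\pi_1$. Taking $\varepsilon$ and $\eta$ small proves the third claim. ∎

### 3.5 An Exact Finite-Sample Ordering

The next result needs none of the conditions in Section 3.1. It applies to fits that end, as those in [1] did, with 0/1 weights and effects of opposite sign.

**Theorem 3 (Ordering).** *Suppose that both classes occur in the treated arm and that the initial control weights lie in $(0,1)$. Suppose that the weights and hazard ratios converge, with limits $0<\theta_1\le1\le\theta_2<\infty$. Let $t_i<t_j$ be consecutive control failure times, with no censoring time in $[t_i,t_j]$. Then it is impossible that $u_{i1}\to0$ and $u_{j1}\to1$.*

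*In particular, suppose that all censoring occurs after the last failure and that the uncensored controls have limiting weights 0 or 1. Then every uncensored control labelled a responder fails before every control labelled a non-responder.*

*Proof.* Suppose that $u_{i1}\to0$ and $u_{j1}\to1$. Then $n\hat V_1(t_j)$ has a limit of at least one. The limit of $\hat V_2(t_j)$ is also positive. Otherwise, since every Breslow jump is at most $\max(1,1/\hat\theta_k)$, we would have $\hat\psi_m(t_j)\to-\infty$, contradicting (1).

So $\hat\psi_m$ converges at both times. By (1), its limit satisfies $\psi(t_i)\le0\le\psi(t_j)$.

Fix a class, and suppose that $N$ of its treated patients fail between $t_i$ and $t_j$. Let $W_0,W_1,\dots,W_{N+1}$ be the limits of $n\hat V_k$ at $t_i$, at these $N$ failures, and at $t_j$. Then $W_{l+1}=W_l-\theta_k$ for $1\le l\le N$.

For class 1 we have $W_0=W_1$, and patient $j$ contributes a Breslow jump. Hence
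$$
\log\frac{g_1(t_j)}{g_1(t_i)}=\log\frac{W_1}{W_{N+1}}-\sum_{l=1}^{N+1}\frac1{W_l}\le\sum_{l=1}^N\frac{\theta_1}{W_{l+1}}-\sum_{l=1}^{N+1}\frac1{W_l}<0 .
$$
For class 2 we have $W_0=W_1+1$, and patient $j$ contributes no jump. Hence
$$
\log\frac{g_2(t_j)}{g_2(t_i)}=\log\frac{W_0}{W_{N+1}}-\sum_{l=1}^{N}\frac1{W_l}>\sum_{l=1}^N\frac{\theta_2-1}{W_l}\ge0 .
$$
Therefore $\psi(t_j)<\psi(t_i)$, a contradiction. ∎

## 4 Numerical Examples

All examples use equal allocation and a response rate of one half, so that $b=1/2$ and $a_1=a_2=1/4$.

### 4.1 Both Signs Reversed

Let control responders and non-responders have exponential failure times with rates 1 and 9. Let the treated rates be 1.5 and 6. The Dual Cox model holds exactly, with $\theta_1=3/2$ and $\theta_2=2/3$. Treatment harms responders and helps non-responders.

The integral in B equals $1.5\,(1/2+1/18)=5/6<1$. Condition C holds because
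$$
e^{-6t}<e^{-5t}\le(e^{-t}+e^{-9t})/2\qquad(t>0).
$$
By Theorem 1, in large, lightly censored samples every iteration reports the opposite of the truth in both classes.

### 4.2 Two Placebos

In the first placebo, a patient whose failure time has quantile $t$ is a responder with probability $t$. Then $F_1(t)=t^2$ and $\bar F_2(t)=(1-t)^2$. The second has $F_1(t)=F_2(t)=t$. It lies on the boundary of our conditions and represents vanishing prognostic value.

The table gives approximate values of the population quantities. They come from the score equations and (4), not from simulation, and no proof uses them.

| Placebo | $c$ | $\theta_1(c)$ | $\theta_2(c)$ | $H(c)$ |
|---|---|---|---|---|
| Prognostic response | 0.40 | 0.045 | 3.98 | 0.26 |
| | **0.49** | **0.073** | **4.73** | **0.00** |
| | 0.55 | 0.096 | 5.34 | −0.16 |
| Non-prognostic response | 0.30 | 0.13 | 1.39 | 0.03 |
| | **0.32** | **0.14** | **1.43** | **0.00** |
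| | 0.50 | 0.24 | 1.82 | −0.14 |

In the first placebo, a cut at $c$ classifies a fraction $\{c^2+(1-c)^2\}/2$ of the controls correctly. At the root shown, this is about 25%.

## 5 The Real Data Analyses Revisited

| Fit | Responders' hazard ratio | Non-responders' hazard ratio | Overall hazard ratio |
|---|---|---|---|
| PRIME, from [1] | 0.10 | 3.52 | 0.84 |
| PACCE, from [1] | 0.21 | 5.26 | 1.18 |
| Prognostic placebo, solution of (8) | 0.07 | 4.7 | 1 |

The trial fits include further covariates and have about 17% and 24% censoring. Our theorems do not apply to them literally, and we have not reanalysed the data. The comparison does show that effects of the published direction and size can arise with no treatment effect at all.

Corollary 1 suggests a direct check. Split the experimental arm at random, hide the response labels in one half, and fit that half as the control arm. The true hazard ratios are then exactly one. Any substantial subgroup effects that the fit reports are produced by the procedure.

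## 6 Conclusion and Discussion

### 6.1 Conclusion

With treatment as the only covariate and light censoring, two marginal comparisons fix the signs that SPIRLS-EM reports. If treated responders outperform the control arm and treated non-responders underperform it, the algorithm finds benefit in the first class and harm in the second. It supports this finding by assigning the earliest control failures to the responder class. Larger samples make the finding more significant, and no stopping rule removes it.

### 6.2 Discussion

The censoring tolerance in Theorem 1 depends on the distributions and is not explicit. Theorem 3 allows any amount of end-of-study censoring, but it assumes the sign pattern that Theorem 1 proves. We have not established that pattern under heavy censoring or with additional covariates. Strong covariates, such as those in the simulations of [1], can carry enough class information to make classification accurate. We have also not proved that $H$ has only one root, or treated the boundary case of exactly non-prognostic response.

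The feedback comes from the patient's own weight in the Breslow jump. Grouping or smoothing the baseline hazards, as in [8, 14], removes this direct dependence. Our results concern the unsmoothed algorithm and do not rule out valid estimation in the Dual Cox model by such means.
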